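# Late Claims as Price Experiments: A Phase Transition for Certainty Equivalent Insurance Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer that learns demand and claims from its own sales is usually advised to perturb its prices, and late reporting of claims is counted as a further cost. We ask whether the delays can replace the perturbations. In the model of Zhang and Walton, with linear demand and log-normal claims, we analyze certainty equivalent pricing with no exploration after a fixed pilot. Suppose that a claim is delayed by $k$ periods with probability of order $k^{-1-\alpha}$. If $\alpha<1/3$, the regret exponent is exactly $(1+\alpha)/2$, with probability tending to one as the pilot grows. If $\alpha>1/3$, or if delays are bounded or absent, it is almost surely $1$. Both statements hold for almost every parameter. Thus slower reporting gives faster learning, and the exponent jumps from $2/3$ to $1$ at tail index $1/3$.

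## 1. Introduction

We consider an insurer that prices a new product without knowing how demand and claims depend on the price. Demand is seen at once, and claims are reported after a random delay. Zhang and Walton [1] treat this problem by perturbing the estimated optimal price whenever the smallest eigenvalue of the design matrix would fall below a multiple of $\sqrt{t\log t}$. They obtain regret $O(\sqrt{T\log T})$, both without delays and with bounded delays.

In that analysis the perturbations produce information and the delays obstruct it. However, a late claim also moves the price. It was written at an old price, so it revises the estimated slope even when recent prices are constant. This raises a natural question: *can reporting delays supply the price dispersion that learning requires, and how long must they be?*

Let $R(T)$ be the cumulative regret, and call
$$\mathfrak e=\limsup_{T\to\infty}\frac{\log R(T)}{\log T}$$
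the regret exponent. Our contributions for the unperturbed policy are the following.

- If the delays have tail index $\alpha<1/3$, then $\mathfrak e\le(1+\alpha)/2$. The exceptional probability decays faster than any power of the pilot length (Theorem 4.1).
- This exponent is exact for almost every parameter. If $\alpha>1/3$, then $\mathfrak e=1$ (Theorem 4.2). In particular, an infinite mean delay is not enough.
- An insurer with bounded delays can reach expected regret $O(T^{1/2+\varepsilon})$, after a pilot of length $T^\varepsilon$, merely by withholding claim records from its own estimator for random times (Corollary 4.1).

The threshold has a heuristic explanation. Let $J$ be the sum of squared deviations of past prices from their average. In each period, the gap between the price and this average is multiplied by a random factor $1+O(1/J)$. An excursion of height $h$ therefore dies after about $J^2$ periods. It leaves about $J^2k^{-\alpha}$ claims to be reported at lags of order $k$, and each moves the price by about $h/J$. Reports within $J^2$ periods of one another partly cancel, so the new excursions have total height about
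$$h\,\min\{k^{(1-\alpha)/2}/J,\;Jk^{-\alpha}\}.$$
Excursions multiply when $J^{2/(1-\alpha)}<k<J^{1/\alpha}$. Such lags exist exactly when $\alpha<1/3$, and they are available by time $t$ when $J<t^{(1-\alpha)/2}$.

### 1.1. Related Literature

**Certainty equivalent pricing.** The rule goes back to Anderson and Taylor [2]. Lai and Robbins [3] and den Boer and Zwart [4] show that it can be inconsistent. Keskin and Zeevi [5] prove a $\sqrt T$ lower bound for linear demand and nearly attain it by forced dispersion. The closest recent work is by Kaji, Kandori and Yamamoto [6]. For one Gaussian regression without delays, they prove that smooth rules satisfying a transversality condition almost surely fail to learn, at almost every parameter. Our pricing rule satisfies that condition in both regressions, yet it learns at a polynomial rate when $\alpha<1/3$. Greedy pricing is also known to benefit from covariates [7] and offline data [8]. In our model the price is the only regressor, and the pilot need not grow with the horizon.

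**Delayed feedback.** Joulani et al. [9], Lancewicki et al. [10] and Wu and Wager [11] bound the extra regret that delays cause for algorithms that explore. Manegueu et al. [12] consider partially observed delays with polynomial tails, where heavier tails worsen the minimax rate. We know of no earlier result in which the regret exponent improves as the delay tail becomes heavier.

**Methods.** We analyze least squares under a Bayesian predictive law, an idea of Sternby [13] and Kumar [14] that is also used in [6]. A lower bound on the variance of price changes does not by itself give the dispersion we need, because martingales with state-dependent variance can localize; see Gurel-Gurevich, Peres and Zeitouni [15].

### 1.2. Organization

Section 2 sets out the model and Section 3 the policy. Section 4 derives the regret bounds from three propositions. Section 5 discusses what remains open. The longer proofs are in the Appendix.

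## 2. Models and Assumptions

### 2.1. Overview

Prices lie in $\mathcal P=[p_l,p_h]$, where $0<p_l<p_h$. The demand and total claims of period $t$ satisfy
$$d_t=a_0+a_1p_t+\xi_t,\qquad \log c_t=b_0+b_1p_t+\xi_t'.$$
The errors are independent, with $\xi_t\sim N(0,\sigma_1^2)$ and $\xi'_t\sim N(0,\sigma_2^2)$ for known $\sigma_1,\sigma_2>0$. This is the Gaussian, identity-link case of the model in [1]. For $\beta=(a_0,a_1,b_0,b_1)$, the expected revenue is
$$r(p,\beta)=p(a_0+a_1p)-\exp(b_0+b_1p+\sigma_2^2/2).$$
Let $\phi(\beta)$ be its smallest maximizer in $\mathcal P$. The true parameter $\beta_0$ belongs to
$$\Theta=\{\beta:\ a_1<0,\ p_l<\phi(\beta)<p_h\}.$$
Here $\partial_p^2r<0$, so $\Theta$ is open and $\phi$ is smooth on it. With $p^*=\phi(\beta_0)$, the regret is
$$R(T)=\sum_{t\le T}\big(r(p^*,\beta_0)-r(p_t,\beta_0)\big)\asymp\sum_{t\le T}(p_t-p^*)^2. \tag{2.1}$$

### 2.2. Delayed Claims

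The claim $c_s$, labelled with its period $s$, is reported at the end of period $s+\tau_s$. We take $\tau_1=\tau_2=0$ so that the estimates exist. The other delays are i.i.d. nonnegative integers, independent of the errors. For $\alpha\in(0,1)$ we use two conditions.

- **(A1)** $\mathbb P(\tau=k)\le Ck^{-1-\alpha}$ for all $k\ge1$.
- **(A2)** $\mathbb P(\tau=k)\ge ck^{-1-\alpha}$ for all large $k$.

Bounded delays satisfy (A1) for every $\alpha$.

Let $\mathcal C_t=\{s:s+\tau_s=t\}$ index the claims reported at time $t$, and let $\mathcal O_t=\{s\le t:s+\tau_s>t\}$ index those outstanding. Put $N_t=t-|\mathcal O_t|$. We write $\mathcal F_t$ for the observed history, and $\mathcal G_t$ for $\mathcal F_t$ enlarged by all past and future delays.

### 2.3. Estimation of Unknown Parameters

Let $\widehat\beta_t$ be the least squares estimate from all demands and all reported claims. With $\mathbf p_s=(1,p_s)^\top$, put
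$$P_t=\sum_{s\le t}\mathbf p_s\mathbf p_s^\top,\qquad \bar p_t=\frac1t\sum_{s\le t}p_s,\qquad J_t=\sum_{s\le t}(p_s-\bar p_t)^2.$$
Define $\widetilde P_t,\tilde p_t,\tilde J_t$ in the same way from the $N_t$ reported periods. Since $\det P_t=tJ_t$ and $\operatorname{tr}P_t\asymp t$, we have $\lambda_{\min}(P_t)\asymp J_t$. Likewise $\lambda_{\min}(\widetilde P_t)\asymp\tilde J_t\le J_t$. We also use the truncated dispersion
$$J_t(h)=\min_{y\in\mathcal P}\sum_{s\le t}\min\{(p_s-y)^2,h^2\}.$$
It is nondecreasing in $t$, and $J_t(h)\le J_t(p_h-p_l)=J_t$.

Positive constants $c,C$ may change from line to line. Events indexed by $t$ are *negligible* if their probabilities are $O(t^{-\theta})$ for every $\theta$, uniformly in the pilot length introduced below.

**Proposition 2.1.** *Suppose that $p_1=p_l$, $p_2=p_h$, and each $p_t$ is $\mathcal F_{t-1}$-measurable. Outside a negligible event,*
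$$\|\widehat\beta_t-\beta_0\|^2\le \frac{C\log^2t}{\tilde J_t},\quad |\mathcal C_t|\le\log^2t,\quad N_t\ge \frac t5,\quad \tilde J_t\ge \frac{J_t}4-C\log^2t. \tag{2.2}$$
*Under (A2), outside a negligible event, all $y\in\mathcal P$ and $h\in[1/t,p_h-p_l]$ also satisfy*
$$\sum_{s\in\mathcal O_t}\min\{(p_s-y)^2,h^2\}\ge ct^{-\alpha}J_t(h)-Ch^2\log^2t. \tag{2.3}$$

*Proof.* See Appendix A. ∎

## 3. Pricing Policy

> **Algorithm 1: Certainty Equivalent Pricing**
>
> **Initialisation.** Choose $n\ge2$. Alternate between $p_l$ and $p_h$ in periods $1,\dots,n$.
>
> **Estimation.** At the end of each period $t\ge n$, compute $\widehat\beta_t$.
>
> **Pricing.** Set $p_{t+1}=\phi(\widehat\beta_t)$.

The policy does not use the delay distribution. Define the gap $u_t=p_t-\bar p_{t-1}$, with $\bar p_0=p_1$, and the price change $\Delta_t=p_{t+1}-p_t$. Then
$$u_{t+1}=(1-1/t)u_t+\Delta_t,\qquad \bar p_t-\bar p_{t-1}=u_t/t,\qquad J_t-J_{t-1}=(1-1/t)u_t^2. \tag{3.1}$$

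For the analysis only, we make the parameter random. Let $\psi$ be the density on $\mathbb R^4$ proportional to $(1+\|x\|)^{-5}$, and set
$$\mathbb Q(d\beta,d\omega)=\psi(\widehat\beta_2(\omega))\,\mathbb P_\beta(d\omega)\,d\beta.$$

**Proposition 3.1.** *The measure $\mathbb Q$ is a probability with the following properties.*

1. *Given $\mathcal G_t$, $t\geq 2$, we have $\beta\sim N(\widehat\beta_t,\Sigma_t)$, where $\Sigma_t=\operatorname{diag}(\sigma_1^2P_t^{-1},\sigma_2^2\widetilde P_t^{-1})$.*
2. *A statement holds $\mathbb Q$-a.s. if and only if it holds $\mathbb P_\beta$-a.s. for Lebesgue-almost every $\beta$.*
3. *Events $A_T\in\mathcal F_{2T}$ that are negligible under $\mathbb Q$ are negligible under every $\mathbb P_{\beta_0}$.*

*Proof.* See Appendix A. ∎

Fix a closed ball $V\subset\Theta$. Call a period $t>n$ *regular* if $\widehat\beta_{t-1}\in V$ and
$$|p_t-\bar p_{t-1}|+|p_t-\tilde p_{t-1}|\le\frac1{\log t},\quad N_{t-1}\ge \frac t6,\quad \tilde J_{t-1}\ge \frac{J_t}6\ge\log^3t,\quad |\mathcal C_t|\le\log^2t.$$
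Regularity is determined by $\mathcal F_{t-1}$ and $\mathcal C_t$. Put
$$w_t^2=u_t^2+\sum_{s\in\mathcal C_t}(p_s-\tilde p_{t-1})^2,\qquad \omega_t=\frac{w_t}{J_t}+\frac{\log t}{t}.$$

**Proposition 3.2.** *Let $t$ be large and regular, and condition on $\mathcal G_{t-1}$ under $\mathbb Q$. Then $\widehat\beta_t-\widehat\beta_{t-1}$ is centered Gaussian, and its covariance $\Sigma_{t-1}-\Sigma_t$ has trace at most $C\omega_t^2$. Moreover $\Delta_t=G_t+\rho_t$, where*
$$G_t=\Big(\frac{A_tu_t}{J_t}+\frac{B_t}{t}\Big)Z_t+\sum_{s\in\mathcal C_t}\Big(\frac{A_t'(p_s-\tilde p_{t-1})}{J_t}+\frac{B_t'}{t}\Big)Z_{t,s}, \tag{3.2}$$
$$|\rho_t|\le C\|\widehat\beta_t-\widehat\beta_{t-1}\|^2,\qquad|\Delta_t|\le C\|\widehat\beta_t-\widehat\beta_{t-1}\|.$$
*The $Z$'s are jointly centered Gaussian with covariance between $cI$ and $CI$. This covariance and the coefficients are determined by $\mathcal F_{t-1}$ and $\mathcal C_t$, with $|A_t|,|A'_t|\in[c,C]$ and $|B_t|,|B'_t|\le C$. The standard deviation $v_t$ of $G_t$ satisfies*
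$$v_t+t^{-1}\log t\asymp\omega_t\le CJ_t^{-1}\log t. \tag{3.3}$$

*Proof.* See Appendix A. ∎

## 4. Bounds on the Regret

### 4.1. Upper Bound

The main step is that a small dispersion doubles whenever time doubles.

**Proposition 4.1.** *Assume (A1) and (A2) with $\alpha<1/3$. Let $\beta_0\in\Theta$ and $1/3<\gamma<(1-\alpha)/2$. For $T\ge n$, the event*
$$\{T^{1/3}\le J_T\le T^\gamma,\ J_{2T}\le2J_T\}$$
*is negligible under $\mathbb P_{\beta_0}$.*

*Proof.* See Appendix B. ∎

**Theorem 4.1.** *Assume (A1) and (A2) with $\alpha<1/3$. For every $\beta_0\in\Theta$ and $\varepsilon,\theta>0$ there is a constant $C$ such that, for all $n\ge2$ and $T\geq 1$,*
$$\mathbb E_{\beta_0}R(T)\le C\big(n+T^{(1+\alpha)/2+\varepsilon}+Tn^{-\theta}\big),\qquad \mathbb P_{\beta_0}\Big(\mathfrak e\le\frac{1+\alpha}2\Big)\ge1-Cn^{-\theta}.$$

*Proof.* We may assume that $n$ is large. Fix $\gamma$ as in Proposition 4.1 and put $T_i=2^in$. With probability at least $1-Cn^{-\theta}$, (2.2) holds for all $t\ge n$, and for all $i$,
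$$J_{T_i}\ge T_i^{1/3}\quad\Longrightarrow\quad J_{T_{i+1}}\ge\min\{2J_{T_i},T_i^\gamma\}. \tag{4.1}$$
Since $J_n\ge cn$, induction gives $J_{T_i}\ge(T_i/2)^\gamma\ge T_i^{1/3}$ for all $i$. By (2.2),
$$(p_{t+1}-p^*)^2\le Ct^{-\gamma}\log^2t\qquad(t\ge n).$$
Off this event, $R(T)\le CT$. Summing in (2.1), with $\gamma$ close to $(1-\alpha)/2$, proves the first bound.

Now keep this event and take any rational $\gamma'\in(\gamma,(1-\alpha)/2)$. By the Borel–Cantelli lemma, (4.1) holds with $\gamma'$ for all large $i$. Hence $J_{T_i}/T_i^{\gamma'}$ is bounded away from zero, and $\mathfrak e\le1-\gamma'$. Let $\gamma'$ increase to $(1-\alpha)/2$. ∎

**Corollary 4.1.** *Suppose that the delays are bounded, and let $0<\varepsilon<1/3$. Withhold each claim record after the first two for a further i.i.d. time that equals $k\geq 1$ with probability of order $k^{-1-\varepsilon}$. Then Algorithm 1 with $n=\lceil 2T^{\varepsilon}\rceil$ has $\mathbb E_{\beta_0}R(T)=O(T^{1/2+\varepsilon})$.*

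*Proof.* The total delay satisfies (A1) and (A2) with $\alpha=\varepsilon$. Apply Theorem 4.1 with $\varepsilon/2$ in place of $\varepsilon$ and with $\theta=1/\varepsilon$. ∎

### 4.2. Lower Bound

We first show that accurate prices require dispersion, and then that the dispersion repeatedly stalls.

**Proposition 4.2.** *Let $\varepsilon>0$. Then $\mathbb Q$-a.s. on $\{\beta\in\Theta\}$, all large $T=2^i$ satisfy*
$$|\bar p_T-\phi(\beta)|\ge T^{-\varepsilon}J_T^{-1/2}.$$

*Proof.* Given $\mathcal G_T$ and $(b_0,b_1)$, the variable $\partial_pr(\bar p_T,\beta)$ is Gaussian with variance $\sigma_1^2(1/T+\bar p_T^2/J_T)\ge c/J_T$. Its absolute value is therefore below $T^{-\varepsilon/2}J_T^{-1/2}$ with probability at most $CT^{-\varepsilon/2}$. These probabilities are summable over $T=2^i$. Finally, $|\partial_pr(\bar p_T,\beta)|\le C_\beta|\bar p_T-\phi(\beta)|$ for $\beta\in\Theta$. ∎

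**Proposition 4.3.** *Assume (A1). Let $K>2$, and if $\alpha\le1/3$ suppose also that $K<2/(1-\alpha)$. Then $\mathbb Q$-a.s. on $\{\beta\in\Theta\}$,*
$$\liminf_{t\to\infty}\frac{\log J_t}{\log t}\le\frac1K.$$

*Proof.* See Appendix C. ∎

**Theorem 4.2.** *Assume (A1), and fix any $n\ge2$. For Lebesgue-almost every $\beta_0\in\Theta$, almost surely,*
$$\mathfrak e\ge\frac{1+\alpha}2\quad\text{if }\alpha\le\frac13,\qquad\qquad \mathfrak e=1\quad\text{if }\alpha>\frac13.$$

*Proof.* By (2.1), Jensen's inequality and Proposition 4.2, all large $T=2^i$ satisfy
$$R(T)\ge cT(\bar p_T-p^*)^2\ge cT^{1-2\varepsilon}/J_T.$$
Since $J_t$ is nondecreasing, the lower limit in Proposition 4.3 is unchanged along powers of two. Thus $\mathfrak e\ge1-2\varepsilon-1/K$. Let $\varepsilon\to0$, and let $K$ tend to $2/(1-\alpha)$ or to infinity in the respective cases. The bound $\mathfrak e\le1$ is immediate. Proposition 3.1(2) transfers the conclusion to almost every $\beta_0$. ∎

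## 5. Conclusion and Discussion

Together, the two theorems determine the regret exponent for every tail index except $1/3$. Below that value, the outstanding claims turn past price variation into new variation quickly enough to sustain learning. Above it, the dispersion stalls for longer than any power of its current size, and the regret is nearly linear along a subsequence.

At $\alpha=1/3$ we have proved only $\mathfrak e\ge2/3$. Theorem 4.2 excludes a null set of parameters, and Theorem 4.1 allows a small probability of failure. The proofs use Gaussian errors, identity links, and delays independent of claim sizes. Other links and size-dependent delays remain open.

The results are asymptotic, and we do not claim that real reporting delays have tails this heavy. Corollary 4.1 shows that the insurer can create such delays itself.

## Appendix

We use three inequalities from Burkholder [16]. If $y_s\ge0$ is adapted and $\bar y_s$ is its conditional mean given the past, then for $q\ge1$,
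$$\mathbb E\Big(\sum y_s\Big)^{1/2}\le2\,\mathbb E\Big(\sum\bar y_s\Big)^{1/2},\qquad \mathbb E\Big(\sum y_s\Big)^q\le C_q\,\mathbb E\Big[\Big(\sum\bar y_s\Big)^q+\sum y_s^q\Big]. \tag{I}$$
For a martingale $\Gamma$ started at zero and $q\ge1$,
$$\mathbb E\max_s|\Gamma_s|^q\le C_q\,\mathbb E\Big(\sum(\Gamma_s-\Gamma_{s-1})^2\Big)^{q/2}. \tag{II}$$

### A. Proofs of Propositions 2.1, 3.1 and 3.2

*Proof of Proposition 2.1.* For predictable regressors, [17, Theorem 1] gives, with probability at least $1-\delta$,
$$\Big\|\sum_{s\le t}\mathbf p_s\xi_s\Big\|^2_{(I+P_t)^{-1}}\le2\sigma_1^2\log\big(\det(I+P_t)^{1/2}/\delta\big).$$
The same holds for claims, after conditioning on the delays and listing the claims in order of reporting. Take $\delta=e^{-\log^2t}$. Since $P_t,\widetilde P_t\succeq P_2\succ0$, this gives the first bound in (2.2). The second is a Chernoff bound, because $|\mathcal C_t|$ is a sum of independent indicators with total mean at most one.

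Next let $f_s\in[0,1]$ be a function of $p_s$, and let $S$ be a set with $\mathbb P(\tau\in S)=\pi$. For $s\geq 3$, the delay $\tau_s$ is independent of $p_1,\dots,p_s$ and the earlier delays. Given these, $\exp(-f_s\mathbf 1\{\tau_s\in S\})$ has mean at most $e^{-\pi f_s/2}$. Markov's inequality shows that, with probability at least $1-e^{-\log^2t}$,
$$\sum_{s=3}^tf_s\mathbf 1\{\tau_s\in S\}\ge\frac\pi2\sum_{s=3}^tf_s-\log^2t.$$
Apply this to $f_s=1$, and to $f_s=\min\{(p_s-y)^2/h^2,1\}$ for $(y,h)$ in a grid of mesh $t^{-2}$. Rounding to the grid changes each sum by $O(1)$. The choice $S=[0,m_0]$, with $m_0$ a median of $\tau$, gives the rest of (2.2). The choice $S=(t,\infty)$ gives (2.3). ∎

*Proof of Proposition 3.1.* Under $\mathbb P_\beta$ we have $\widehat\beta_2-\beta\sim N(0,\Sigma_2)$. So under $\mathbb Q$, the estimate $\widehat\beta_2$ has density $\psi$, and $\beta$ is conditionally $N(\widehat\beta_2,\Sigma_2)$. Gaussian updating proves (1). Positivity of $\psi$ proves (2).

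For (3), put $A'=A_T\cap\{\|\widehat\beta_2\|\le T\}$. If $\|\beta-\beta_0\|\le1/T$, the likelihood ratio $d\mathbb P_{\beta_0}/d\mathbb P_\beta$ on $\mathcal F_{2T}$ has second moment at most $\exp(CT\|\beta-\beta_0\|^2)\le C$. Hence $\mathbb P_{\beta_0}(A')^2\le C\,\mathbb P_\beta(A')$. Integrating over these $\beta$ gives $\mathbb P_{\beta_0}(A')^2\le CT^9\,\mathbb Q(A_T)$. The event $\|\widehat\beta_2\|>T$ is negligible under $\mathbb P_{\beta_0}$. ∎

*Proof of Proposition 3.2.* Let $X$ have rows $\mathbf p_s^\top$, $s\in\mathcal C_t$. By Gaussian updating, the claims estimate changes by $\sum_{s\in\mathcal C_t}\widetilde P_{t-1}^{-1}\mathbf p_sZ_{t,s}$. Here $(Z_{t,s})_s$ is centered Gaussian with covariance $\sigma_2^2(I+X\widetilde P_{t-1}^{-1}X^\top)^{-1}$. Regularity gives $\operatorname{tr}(X\widetilde P_{t-1}^{-1}X^\top)\le C/\log t$. Also
$$\widetilde P_{t-1}^{-1}\mathbf p_s=\frac1{N_{t-1}}\binom10+\frac{p_s-\tilde p_{t-1}}{\tilde J_{t-1}}\binom{-\tilde p_{t-1}}1.$$
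The demand update is independent and has the same form. This proves the assertions about $\widehat\beta_t$.

Put $G_t=\nabla\phi(\widehat\beta_{t-1})\cdot(\widehat\beta_t-\widehat\beta_{t-1})$. The bounds on $\rho_t$ and $\Delta_t$ hold because $\phi$ is bounded everywhere and smooth near $V$. Differentiating the first-order condition gives
$$\nabla_a\phi\cdot\binom{-\bar p_{t-1}}1=\frac{2p_t-\bar p_{t-1}}{|\partial_p^2r|},$$
$$\nabla_b\phi\cdot\binom{-\tilde p_{t-1}}1=-\frac{e^{b_0+b_1p_t+\sigma_2^2/2}\,\big(1+b_1(p_t-\tilde p_{t-1})\big)}{|\partial_p^2r|},$$
with parameters evaluated at $\widehat\beta_{t-1}$. At large regular periods both are bounded away from zero and infinity in absolute value. This proves (3.2), and (3.3) follows from $|\mathcal C_t|\le\log^2t$. ∎

### B. Proof of Proposition 4.1

Take $V$ centered at $\beta_0$, and fix $\varepsilon>0$ with
$$100\varepsilon<\min\{1/3-\alpha,\ (1-\alpha)/2-\gamma\}.$$
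Write $J=J_T$. Let $\nu$ be the first $t>T$ such that $t$ is not regular, or $J_t>2J$, or (2.3) fails at time $t-1$, or $t=2T+1$.

Suppose that the event in the proposition occurs and that (2.2)–(2.3) hold on $[T,2T]$. Then $\|\widehat\beta_{t-1}-\beta_0\|+|p_t-p^*|=O(T^{-1/7})$ for $T<t\le2T$. Also, any average of at least $T/5$ of the first $2T$ prices is within $(5J_{2T}/T)^{1/2}=O(T^{-1/4})$ of $\bar p_{2T}$. Thus every period in $(T,2T]$ is regular, and $\nu=2T+1$.

By Propositions 2.1 and 3.1(3), it suffices to show that $\{\nu=2T+1\}$ is negligible under $\mathbb Q(\cdot\mid\mathcal F_T)$, uniformly on $\{T^{1/3}\le J\le T^\gamma\}$. We work under this law, with $T$ large.

The first lemma shows that outstanding claims open a gap.

**Lemma B.1.** *Let $S\ge T$, and suppose that the $\mathcal F_S$-measurable numbers $h,f,\delta,H$ satisfy*
$$T^{-1}\le h\le\min\{J\delta,\,p_h-p_l\},\qquad J_S(h)\ge\max\{T^{\alpha+\varepsilon}h^2,\ T^{1+\alpha}J^2f^2\},$$
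$$f\ge T^{-1+\varepsilon},\qquad fJ\le\delta\le fT^{1/2-\varepsilon},\qquad \delta\le H\le T^{-1/7}.$$
*Put $k=T^\varepsilon H\delta/f^2$. Given $\mathcal F_S$, with probability at least $c$, some $t\in(S,S+k]$ has $t\ge\nu$ or $|u_t|\ge H$.*

*Proof.* Put $\eta=\varepsilon/2$, $g(x)=(x^2+\delta^2)^{(1+\eta)/2}$ and $W_t=(u_t^2+\delta^2)^{1/2}$. Let $\mu$ be the first $t>S$ with $t\ge\nu$, $|u_t|\ge H$ or $v_t\ge H$. Call $t$ *active* if $S<t\le\mu$ and $|u_t|<H$. This is decided by $\mathcal F_{t-1}$.

Set $\Phi_t=g(u_{t+1})$ for $S\le t<\mu$. If $\mu$ is active, set $\Phi_\mu=4H^{1+\eta}$. In all other periods let $\Phi$ stay constant. We claim that at active periods
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal G_{t-1}]\ge W_t^{\eta-1}\big(c\min\{w_t^2/J^2,W_t^2\}-o(f^2)\big). \tag{B.1}$$
For $t=\mu$ the increment is at least $W_t^{1+\eta}$, which suffices. For $t<\mu$ write $u_{t+1}=(u_t+G_t)+(\rho_t-u_t/t)$. We have
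$$g''(x)\ge\eta(x^2+\delta^2)^{(\eta-1)/2},\qquad |g'(x)|\le2(x^2+\delta^2)^{\eta/2}.$$
Use Taylor's formula for $G_t$ and convexity for $\rho_t-u_t/t$. The left side of (B.1) is then at least
$$(W_t+v_t)^{\eta-1}\big[cv_t^2-C(W_t+v_t)(\omega_t^2+W_t/T)\big].$$
Here $W_t+v_t=o(1)$, $J^2=o(T)$ and $\delta^2/T+T^{-2}\log^2T=o(f^2)$. By (3.3), the bracket is at least $c\omega_t^2-o(f^2)$. Since $v_t\le C\omega_t$, this proves (B.1).

We now average over $\mathcal C_t$. Suppose that (2.3) holds at time $t-1$. Given $\mathcal F_{t-1}$, the outstanding claims are reported at time $t$ independently. By (A1) and (A2), all but a bounded number of them have reporting probability at least $c/T$.

For independent indicators $\chi_s$ and numbers $y_s\ge0$, the inequality $\min\{x,1\}\ge1-e^{-x}$ gives
$$\mathbb E\min\Big\{\sum\chi_sy_s,1\Big\}\ge c\min\Big\{\sum\mathbb E\chi_s\min\{y_s,1\},1\Big\}.$$
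Take $y_s=(p_s-\tilde p_{t-1})^2/(J\delta)^2$. Using $h\le J\delta$, (2.3) and the hypothesis on $J_S(h)$, we obtain
$$\mathbb E\big[\min\{w_t^2/J^2,W_t^2\}\mid\mathcal F_{t-1}\big]\ge c(u_t^2/J^2+f^2)\ge cf^2W_t^2/\delta^2.$$
Hence $\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]\ge cf^2\delta^{\eta-1}$ at active periods. This also holds if (2.3) fails, since then $t=\mu$.

For $t<\mu$ we have $\omega_t\le CH$, so $\Delta_t$ has Gaussian tails at scale $H$. There are at most $T$ such periods. The final value of $\Phi$ therefore has mean at most $CH^{1+\eta}\log T$, and the expected number of active periods is at most
$$C(H/\delta)^\eta\,\frac{H\delta}{f^2}\log T=o(k).$$
So $\mu\le S+k/2$ with probability at least $1/2$.

It remains to consider the case $\mu<\nu$ and $|u_\mu|<H\le v_\mu$. Conditionally, $|G_\mu|\ge3v_\mu$ has probability at least $c$, while $|\rho_\mu|$ has mean $o(v_\mu)$. Thus $|u_{\mu+1}|\ge H$ with conditional probability at least $c$. ∎

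The second lemma shows that an open gap produces many dispersed prices. Put $M=\lceil J^2T^{-2\varepsilon}\rceil$.

**Lemma B.2.** *Let $t_0>T$, $|u_{t_0}|\ge H\ge JT^{-1+\varepsilon}$ and $y\in\mathcal P$. Given $\mathcal G_{t_0-1}$, with probability at least $c$, either $\nu\le t_0+2M$, or at least $cM$ periods $t\in(t_0+M,t_0+2M]$ have $|p_t-y|\ge cHT^{-\varepsilon}$.*

*Proof.* All probabilities and $L^q$ norms are conditional. We may assume that $\nu>t_0+2M$ has probability at least $1/2$. Fix $t$ in the stated range, and define the conditionally deterministic quantities
$$\hat w_i^2=u_{t_0}^2+\sum_{s\in\mathcal C_i}(p_{s\wedge t_0}-\tilde p_{t_0-1})^2,\qquad Y_0^2=\sum_{t_0\le i<t}\hat w_i^2\ge MH^2.$$
With sums over $t_0\le i<t\wedge\nu$, put
$$Y^2=\sum w_i^2,\quad \hat Y^2=\sum\hat w_i^2,\quad \Omega^2=\sum\omega_i^2,\quad \Gamma=\sum G_i.$$
Let $X=\max_{t_0\le i\le t\wedge\nu}|p_i-p_{t_0}|$.

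Period $i$ moves $\bar p$ and $\tilde p$ by at most $Cw_iT^{-1}\log T$. The triangle inequality therefore gives
$$|Y-\hat Y|\le C\sqrt M\log T\,\big(X+\sqrt M\,YT^{-1}\log T\big)=o(1)(JX+Y). \tag{B.2}$$
We also have $\Omega\le (Y+o(Y_0))/J$, and $\Omega=o(1)$ by (3.3). From (I), (II) and Proposition 3.2,
$$\|\Gamma\|_4+\|X\|_4\le C\|\Omega\|_4,\qquad \Big\|\sum|\rho_i|\Big\|_4\le C\|\Omega^2\|_4=o(\|\Omega\|_4).$$
Substituting in (B.2), and using $\hat Y\le Y_0$, yields $\|Y-\hat Y\|_4=o(Y_0)$. Since $\hat Y=Y_0$ with probability at least $1/2$, (3.3) gives
$$\|\Gamma\|_2\ge cY_0/J,\qquad\|\Gamma\|_4\le CY_0/J,\qquad\Big\|\sum|\rho_i|\Big\|_4=o(Y_0/J).$$
As $\Gamma$ is centered, the Paley–Zygmund inequality applies to $(p_{t_0}-y+\Gamma)^2$ with constants independent of $y$. Thus $|p_{t\wedge\nu}-y|\ge cY_0/J\ge cHT^{-\varepsilon}$ with probability at least $c$.

The fraction of the $M$ values of $t$ for which this holds has mean at least $c$. It is therefore at least $c/2$ with probability at least $c/2$. ∎

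*Proof of Proposition 4.1.* Suppose that Lemma B.1 applies at time $S$, with $k\le T^{1-2\varepsilon}$. Its hypotheses then persist at later times, and $H\ge fJ\ge JT^{-1+\varepsilon}$.

Divide the next periods into $\lfloor T^\varepsilon\rfloor$ trials of length $\lceil2T^{1-2\varepsilon}\rceil\ge k+2M$. For fixed $y$, the two lemmas show that each trial has conditional probability at least $c$ of reaching $\nu$ or producing $cM$ prices at distance at least $cHT^{-\varepsilon}$ from $y$. Apply Azuma's inequality to the number of successful trials, and take a union bound over a grid of $y$ with mesh $1/T$. Outside a negligible event, the end $S'=S+O(T^{1-\varepsilon})$ of the last trial satisfies
$$\nu\le S'\quad\text{or}\quad J_{S'}(h')\ge Mh'^2,\qquad\text{where }h'=HT^{-2\varepsilon}. \tag{B.3}$$

*First application.* At $S=T$ take
$$h=p_h-p_l,\qquad f=T^{-(1+\alpha)/2}J^{-1/2},\qquad \delta=H=fT^{1/2-2\varepsilon}.$$
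Then $J_T(h)=J=T^{1+\alpha}J^2f^2$, $J\delta\to\infty$, $f\ge T^{-11/12}$ and $k=T^{1-3\varepsilon}$. The other hypotheses are immediate. We obtain (B.3) with $h'=h_1:=T^{-\alpha/2-4\varepsilon}J^{-1/2}$.

*Later applications.* Suppose that $S<\nu$ and $J_S(h)\ge Mh^2$ for some $h\ge h_1$. Since $J_S\le2J$, we have $h\le2T^{-1/6+\varepsilon}$. Take
$$f=hT^{-(1+\alpha)/2-\varepsilon},\qquad\delta=fJ,\qquad H=hT^{3\varepsilon}.$$
By the choice of $\varepsilon$,
$$\frac{J\delta}h=J^2T^{-(1+\alpha)/2-\varepsilon}\ge1,\qquad f\ge T^{-3(1+\alpha)/4-5\varepsilon}\ge T^{-1+\varepsilon},$$
$$k=JT^{(1+\alpha)/2+5\varepsilon}\le T^{1-2\varepsilon}.$$
Also $M\ge T^{\alpha+\varepsilon}$, $Mh^2\ge T^{1+\alpha}J^2f^2$, $J\le T^{1/2-\varepsilon}$ and $\delta\le H\le T^{-1/7}$. We obtain (B.3) with $h'=T^\varepsilon h$.

After $O(1/\varepsilon)$ applications, $Mh'^2>2J$, so either alternative in (B.3) forces $\nu\le S'$. The applications take $O(T^{1-\varepsilon})$ periods in total. Hence $\nu\le2T$ outside a negligible event. ∎

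### C. Proof of Proposition 4.3

We work under $\mathbb Q$. For a large number $J$, put $\ell=\lfloor J^2/\log^3J\rfloor$ and divide time into cells $I_j=((j-1)\ell,j\ell]$. Define
$$\|x\|_*=\sum_j\Big(\sum_{s\in I_j}x_s^2\Big)^{1/2}.$$
The symbol $\lesssim$ hides constants and powers of $\log J$. The following lemma is the rigorous form of the statement that excursions fail to multiply.

**Lemma C.1.** *Under the hypotheses of Proposition 4.3, there is $\kappa=\kappa(\alpha,K)\in(0,1/4)$ such that the following holds for large $J$.*

*Let $T\ge J^2$. Let $\nu\le J^K$ be a random time with $\{\nu\le t\}\in\mathcal G_{t-1}$, such that every $t\in(T,\nu)$ is regular and has $J_t\ge J$. Suppose that $x_s\ge0$ is a function of $p_1,\dots,p_s$, that $\|x\|_*\le\Lambda$ for a constant $\Lambda\ge J^{1/2}$, and that*
$$|p_s-\bar p_{t-1}|\le x_s\qquad(s\le t,\ T<t<\nu).$$
*Then, for $2T<t<\nu$, the gap $u_t$ solves*
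$$z_{t+1}=(1-1/t+\zeta_t)z_t+e_t+\rho_t. \tag{C.1}$$
*Given $\mathcal G_{t-1}$, the variables $\zeta_t,e_t$ are centered Gaussian, with $c/J_t^2\le\operatorname{Var}\zeta_t\le CJ^{-2}\log^2J$.*

*Continue (C.1) for $t\ge\nu$ with $e_t=\rho_t=0$ and auxiliary independent $\zeta_t\sim N(0,J^{-2})$. Let $z^{(j)}$ be the solution started from zero when only the inputs $e_t+\rho_t$ with $t\in I_j$ are kept, and put $U_j=\max_{t\in I_j}|z^{(j)}_{t+1}|$. Then*
$$\sum_j\mathbb EU_j\le J^{-1-\kappa}\Lambda. \tag{C.2}$$

*Proof.* Put $m=\lfloor J^{1/4}\rfloor$. Call a claim *prompt* if $\tau_s\le m$ and *late* otherwise. Define
$$L_t^2=\sum_{s\in\mathcal C_t,\ s\text{ late}}x_s^2,\qquad D_t=|\bar p_{t-1}-\tilde p_{t-1}|.$$
In this proof, sequences indexed by $t$ are set to zero outside $(T,\nu)$. Note that $\|(1/t)\|_*\lesssim1/J$.

*Late claims.* By (A1), the probability that a claim is late and is reported $k$ cells after its own is at most $\pi_k$, where
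$$\pi_0=\pi_1=Cm^{-\alpha},\qquad \pi_k=C\ell^{-\alpha}k^{-1-\alpha}\quad(k\ge2).$$
Let $\chi_{s,k}$ indicate this event. It is independent of $p_1,\dots,p_s$ and the earlier delays. Using either (I) or the bound of the Euclidean norm by the sum of absolute values, we get
$$\mathbb E\Big(\sum_{s\in I_j}x_s^2\chi_{s,k}\Big)^{1/2}\le\min\{2\sqrt{\pi_k},\sqrt\ell\,\pi_k\}\ \mathbb E\Big(\sum_{s\in I_j}x_s^2\Big)^{1/2}.$$
Sum over $j$ and $k\le J^K/\ell$. The first entry of the minimum gives
$$\mathbb E\|L\|_*\lesssim\big(m^{-\alpha/2}+J^{K(1-\alpha)/2-1}\big)\Lambda.$$
If $\alpha>1/3$, use the first entry for $k\le J$ and the second for $k>J$. This gives
$$\mathbb E\|L\|_*\lesssim\big(m^{-\alpha/2}+J^{(1-3\alpha)/2}+J^{1-3\alpha}\big)\Lambda.$$
In both cases of the proposition, $\mathbb E\|L\|_*\lesssim J^{-2\kappa}\Lambda$ for some $0<\kappa<\alpha/16$.

*The two averages.* We have $\bar p_{t-1}-\tilde p_{t-1}=N_{t-1}^{-1}\sum_{s\in\mathcal O_{t-1}}(p_s-\bar p_{t-1})$. At most $m$ prompt claims are outstanding, so
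$$D_t\le\frac6t\Big(\sum_sx_s\mathbf 1\{\tau_s>m\}+\sqrt m\,\Lambda\Big).$$
The sum has mean at most $Cm^{-\alpha}\sqrt\ell\,\Lambda$. Hence $\mathbb E\|D\|_*\lesssim J^{-2\kappa}\Lambda$.

*Price changes.* The covariances $\Sigma_{t-1}-\Sigma_t$ telescope, so $\mathbb E\sum_t|\rho_t|\le C/J$. Also $w_t\lesssim L_t+D_t+\sum_{s=t-m}^tx_s$. Shifting a sequence at most doubles its norm $\|\cdot\|_*$. Thus (I) and (3.3) give $\mathbb E\|\Delta\|_*\lesssim m\Lambda/J$.

*The decomposition.* For each prompt claim in (3.2), write
$$p_s-\tilde p_{t-1}=u_t+(p_s-p_t)+(\bar p_{t-1}-\tilde p_{t-1}).$$
Set
$$\zeta_t=\frac1{J_t}\Big(A_tZ_t+A_t'\sum_{s\in\mathcal C_t,\ s\text{ prompt}}Z_{t,s}\Big),\qquad e_t=G_t-\zeta_tu_t.$$
This gives (C.1) and the bounds on $\operatorname{Var}\zeta_t$. For $t>2T$, the conditional standard deviation of $e_t$ satisfies
$$\operatorname{sd}(e_t)\lesssim\frac1J\Big(L_t+D_t+\sum_{i=t-m}^{t-1}|\Delta_i|\Big)+\frac1t.$$
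Consequently,
$$\mathbb E\|\operatorname{sd}(e)\|_*+\mathbb E\sum_t|\rho_t|\lesssim J^{-1}\big(J^{-2\kappa}\Lambda+m^2\Lambda/J+1\big)\lesssim J^{-1-2\kappa}\Lambda.$$
Finally, apply (II) and (I) to (C.1) within one cell:
$$\mathbb EU_j\le\Big(\frac\ell T+\frac{C\sqrt\ell\log J}J\Big)\mathbb EU_j+C\,\mathbb E\Big(\sum_{t\in I_j}\operatorname{sd}(e_t)^2\Big)^{1/2}+\mathbb E\sum_{t\in I_j}|\rho_t|.$$
Here $\mathbb EU_j$ is finite, and its coefficient on the right is $o(1)$. Absorbing this term and summing over $j$ proves (C.2). ∎

*Proof of Proposition 4.3.* Let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $\log J_t/\log t$. Countably many balls have interiors covering $\Theta$, so it suffices to work on
$$\mathcal A=\{\beta\in\operatorname{int}V,\ \gamma_->0\}.$$
Almost surely, (2.2) holds for all large $t$, with $\beta$ in place of $\beta_0$. On $\mathcal A$, therefore, $\widehat\beta_t\to\beta$, and $p_t,\bar p_t,\tilde p_t$ are all within $t^{-\gamma_-/2+o(1)}$ of $\phi(\beta)$. In particular, all large periods are regular.

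Below, $\varepsilon$ is a positive rational with $\varepsilon\le\kappa/30$ and $K(1/2-\varepsilon)>1$.

**Step 1: $\gamma_-<1/2$ on $\mathcal A$.** Fix an integer $C_0\geq 1$ and a large integer $t_0$. Let $\nu$ be the first $t>t_0$ such that $t$ is not regular, or $J_t<t^{1/2-\varepsilon}$, or $|p_s-\bar p_{t-1}|>C_0s^{-1/4+\varepsilon}$ for some $s\le t$. On $\mathcal A\cap\{\gamma_-\ge1/2\}$, we have $\nu=\infty$ for some $C_0$ and all large $t_0$. It is enough to show that $\mathbb Q(\nu=\infty)=0$.

For each $T=2^it_0$, apply Lemma C.1 to the time $\nu\wedge(4T+1)$, with
$$J=T^{1/2-\varepsilon},\qquad x_s=C_0s^{-1/4+\varepsilon}\mathbf 1\{s\le4T\}.$$
By the Cauchy–Schwarz inequality we may take $\Lambda\lesssim T^{1/4+2\varepsilon}$. This gives (C.1) on the block $(2T,4T]$, with $\sum_j\mathbb EU_j\le T^{-1/4-\kappa/4}$. Join the blocks, and let $z$ be the solution with $z_{2t_0+1}=u_{2t_0+1}$.

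The conditional standard deviation of $\zeta_t$ is at most $t^{-1/3}$. The conditional mean of $|1-1/t+\zeta_t|$ is thus at most $(1-1/t)(1+t^{-2})$. So the contribution of a cell in $(2T,4T]$ to $\mathbb E|z_t|$ is at most $C(T/t)\,\mathbb EU_j$. Summing over cells and blocks,
$$\mathbb E|z_t|\le\frac Ct\Big(t_0+\sum_{T=2^it_0\le t}T^{3/4-\kappa/4}\Big)\le Ct^{-1/4-\kappa/4}.$$
On $\{\nu=\infty\}$ we have $u_t=z_t$ and $|u_t|\le C_0t^{-1/4+\varepsilon}$ for $t>2t_0$. By (3.1),
$$t^{1/2-\varepsilon}\,\mathbb Q(\nu=\infty)\le\mathbb E[J_t\mathbf 1\{\nu=\infty\}]\le Ct^{1/2+\varepsilon-\kappa/4}.$$
Letting $t\to\infty$ gives $\mathbb Q(\nu=\infty)=0$.

**Step 2: $\gamma_+\ge1/2$ on $\mathcal A$.** Otherwise $J_t\le t^\gamma$ for some $\gamma<1/2$ and all large $t$. We have $|\bar p_{2T}-\bar p_T|\le(J_{2T}/T)^{1/2}$ and $\bar p_T\to\phi(\beta)$. Summing over powers of two gives $|\bar p_T-\phi(\beta)|\le CT^{(\gamma-1)/2}$. This contradicts Proposition 4.2, because $(\gamma-1)/2<-\gamma/2$.

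**Step 3: long stalls.** By Steps 1 and 2, on $\mathcal A$ there is an admissible $\varepsilon$ with $\gamma_-<1/2-\varepsilon<\gamma_+$. There are countably many choices, so we may fix it. For $T=4^i$ put $J=T^{1/2-\varepsilon}$. Infinitely many such $T$ satisfy
$$J\le J_T\le J_{4T}\le2J. \tag{C.3}$$

For each $T=4^i$, put $\Lambda_0=J^{1/2}T^{2\varepsilon}$. Let $\nu_0$ be the first $t$ with $J_t>3J$ or $\|(u_s)_{s\le t}\|_*>\Lambda_0$. Let $\nu$ be the first $t>T$ such that $t\ge\nu_0$, or $t$ is not regular, or $J_t<J$, or $t=\lfloor J^K\rfloor$.

For $s\le t<\nu_0$, (3.1) and the Cauchy–Schwarz inequality in each cell give
$$|p_s-\bar p_{t-1}|\le|u_s|+\sum_{i=s}^{t-1}\frac{|u_i|}i\le|u_s|+\Lambda_0\min\big\{\sqrt{2/s},\ \sqrt\ell/s\big\}.$$
Let $x_s$ be the right side for $s<\min\{\nu_0,J^K\}$, and zero otherwise. Then Lemma C.1 applies with $\Lambda\lesssim\Lambda_0$. Let $z$ solve (C.1) with $z_{2T+1}=u_{2T+1}$.

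Fix $q\in(0,1)$. Since $J_t\le3J$ for $T<t<\nu$, we now have $c/J^2\le\operatorname{Var}\zeta_t=o(1)$ throughout. Taylor's formula shows that the conditional mean of $|1-1/t+\zeta_t|^q$ is at most $1-c/J^2$. Thus, once its input has ended, the $q$th moment of each $z^{(j)}$ contracts by a factor $\exp(-c/\log^3J)$ per cell. The contribution of the initial value contracts in the same way.

Within a cell, Doob's $L^2$ inequality bounds the conditional mean of the largest absolute partial product of the factors $1-1/t+\zeta_t$ by a constant. By subadditivity of $x^q$, Hölder's inequality and (C.2),
$$\mathbb E\Big(\sum_j\max_{t\in I_j\cap(4T,J^K]}|z_t|\Big)^q\lesssim e^{-cT/J^2}+\sum_j(\mathbb EU_j)^q\lesssim J^{K(1-q)}\big(J^{-1-\kappa}\Lambda_0\big)^q.$$
Here we used $T/J^2=T^{2\varepsilon}$. Now $\sqrt\ell\le J$ and $J^{-\kappa}\Lambda_0\le J^{1/2-3\kappa/4}$. Markov's inequality shows that
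$$\|(z_t)_{4T<t\le J^K}\|_*\le J^{1/2-\kappa/4} \tag{C.4}$$
fails with probability $\lesssim J^{K(1-q)-q\kappa/2}$. For $q$ close to one this is summable over $T=4^i$. Almost surely, (C.4) holds for all large such $T$.

Take a large $T$ satisfying (C.3). By the Cauchy–Schwarz inequality,
$$\|(u_s)_{s\le4T}\|_*\lesssim T^\varepsilon J^{1/2},$$
so $\nu>4T$. Since $u_t=z_t$ for $2T<t\le\nu$, (C.4) gives
$$J_\nu\le2J+J^{1-\kappa/2}<3J,\qquad\|(u_s)_{s\le\nu}\|_*=o(\Lambda_0).$$
Thus $\nu<\nu_0$. All periods after $T$ are regular and have $J_t\ge J$, so $\nu=\lfloor J^K\rfloor$. We have shown that $J_{\lfloor J^K\rfloor}\le3J$ for arbitrarily large $J$. Hence $\gamma_-\le1/K$. ∎
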